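# How many estimands can one pretraining prior serve efficiently?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Transformer pretrained with true parameters as labels targets posterior moments, so all of its target answers come from one posterior distribution. We determine, up to logarithmic factors, how rich a family of estimands one posterior can serve with frequentist semiparametric efficiency. The deciding quantity is the approximate rank of the efficient influence functions, and the critical rank is $\sqrt N$ at sample size $N$. For every model with entropy exponent below two, and any $o(\sqrt N/\log^2N)$ estimands with bounded influence functions and quadratic remainders, we construct a prior whose uncorrected posterior is efficient and asymptotically normal, uniformly over populations and estimands. The result extends to polynomially large families of that approximate rank. Conversely, rank $o(\sqrt N)$ is necessary once the family contains the integrated squared density and its linearisation. Past the threshold, even the root-$N$ rate can be lost. For Sobolev smoothness $d/2<s<d$ and $M\ge N$ estimands, the best prior has worst-case error of exact order $\min\{\sqrt{\log M/N},N^{-s/(s+d)}\}$. For $s>d$, one Gaussian prior, independent of $N$ and of the estimands, is efficient for each of them.

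*Keywords:* amortised inference, Bernstein–von Mises theorem, efficiency, minimax rate, pretraining prior

## 1 Introduction

Semiparametric theory treats estimands one at a time. Each has its own efficient influence function (EIF) and is estimated by its own correction of a pilot fit. Any number of such corrections can be computed from one sample, because their results are not required to be compatible with each other.

Pretrained networks work differently. Building on prior-data fitted networks (Müller et al., 2022), Yan, Zhu, Shi and Wang (2026) train one Transformer on simulated datasets labelled by the true value of a queried estimand. Their loss is minimised by the posterior mean and variance, so a perfectly trained network answers every query from the same posterior. They prove efficiency at a fixed population for a sieve prior that grows with $N$, provided that the log density has Sobolev smoothness $s>3d/2$ in $d$ coordinates. They attribute this strong condition to serving a whole family at once, and they ask about weaker prior requirements and about priors that do not grow.

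This raises a question that precedes architecture and training. If the prior may be chosen freely, which families of estimands can one posterior serve efficiently? We answer it up to logarithmic factors.

- **Construction.** We build a prior from a random walk along influence functions followed by a small Gaussian tilt. Its posterior is uniformly efficient for polynomially large families whose EIFs have approximate rank $o(\sqrt N/\log^2N)$. The EIFs need no smoothness, and the model needs only an entropy bound. For Sobolev classes this bound is $s>d/2$, the usual condition for separate one step corrections.
- **Necessity.** No prior can pass rank $\sqrt N$ once the family contains two simple estimands. For $d/2<s<d$, we also find the exact minimax rate of posterior means for any $M\ge N^{1/2+\epsilon}$ estimands.
- **A prior that does not grow.** For $s>d$, one fixed Gaussian series prior is efficient for every regular estimand. For $d/2<s<d$, no prior is even uniformly root-$N$ consistent for all of them.

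Section 2 gives the framework and the prior, Section 3 states the results, and Section 4 discusses what remains open. Related work and all proofs are in the supplementary material.

## 2 Framework and methodology

### 2.1 Problem setup

Let $P_0$ be a reference distribution on a sample space $\mathcal Z$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(P_0)$, $|\cdot|$ for the Euclidean norm, $p=dP/dP_0$ and $Pg=\int g\,dP$. For bounded $f$, the distribution $P_f$ has density $p_f=e^f/P_0e^f$. Fix $B\ge2$ and let
$$\mathcal P=\{P:\|\log p\|_\infty\le2B\}.$$
We call $P$ *interior* if $\|\log p\|_\infty\le 2B-2$. The data are $N\ge3$ independent observations $Z_i$ from $P$, with empirical measure $\mathbb P_N$.

An estimand $\beta:\mathcal P\to\mathbb R$ is *$L$-regular* if, for each $P\in\mathcal P$, there is a function $\psi_P$ with $P\psi_P=0$, $\|\psi_P\|_\infty\le L$ and
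$$|\beta(P')-\beta(P)-P'\psi_P|\le L\|p'-p\|^2\qquad\text{for all }P'\in\mathcal P.\tag{2.1}$$
At interior populations, $\psi_P$ is the EIF. With bounded outcomes, average and group treatment effects, partially linear projections and discrete-time mean survival times are regular, by the remainder identities in Section G of Yan et al. (2026). So are all bounded linear functionals and $\int p^2dP_0$.

Consider a family $\{\beta_q:q\in\mathcal Q\}$ with EIFs $\psi_{P,q}$ and efficiency bounds $V_q(P)=P\psi_{P,q}^2$. Its *approximate rank* at $P$ is
$$\operatorname{rank}_P(\delta)=\min\Big\{\dim E:\ E\subset L_2(P_0)\text{ linear},\ \sup_{q}\operatorname{dist}(\psi_{P,q},E)\le\delta\Big\}.$$

For a prior $\pi$ on $\mathcal P$, the pretraining target consists of the posterior mean $m_\pi(q)$ of $\beta_q$ and of $S_\pi(q)$, which is $N$ times its posterior variance (Yan et al., 2026, Proposition 1). We measure its distance from efficiency at a fixed population by
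$$\mathcal E_\pi(P,q)=\mathbb E_P\Big[N\{m_\pi(q)-\beta_q(P)-\mathbb P_N\psi_{P,q}\}^2+\{S_\pi(q)-V_q(P)\}^2\Big].$$
Let $\mathcal L_\pi(P,q)$ be the law of $\sqrt N\{\beta_q(P')-\beta_q(P)-\mathbb P_N\psi_{P,q}\}$ when $P'$ is drawn from the posterior. Wasserstein distances are denoted by $W_1$ and $W_2$.

### 2.2 The pretraining prior

A simulated population is generated in three steps. Section B.2 specifies the tuning constants.

**Step 1: Draw a centre.** Choose $\nu$ uniformly from a finite net of the model, and set $f=\log p_\nu$.

**Step 2: Walk along influence functions.** Repeat the following a geometric number of times. Draw a query $q$ and a sign uniformly, and replace $f$ by $f\pm h\psi_{P_f,q}$.

**Step 3: Add a Gaussian tilt.** Add $\lambda^{\mathsf T}\phi_\nu$ to $f$, where $\lambda\sim\mathcal N(0,\sigma^2I)$ and the coordinates of $\phi_\nu$ approximately span the EIFs at the centre. Return $P_f$, rejecting draws with a very long walk or a very large tilt.

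The Gaussian tilt makes the posterior normal along each EIF. On its own, it leaves two possible biases: it shrinks towards the centre, and it uses the EIFs at the centre rather than at the truth. The walk controls both. Whenever their combined effect is large, trading part of the tilt for one more step greatly increases the posterior density. Such configurations therefore carry little posterior mass.

## 3 Theoretical results

### 3.1 Efficiency below the critical rank

**Assumptions.**

- **(A1)** Every $\beta_q$ is $L$-regular. There are $M$ queries such that each $\beta_q$ is within $1/N$ of one of them, uniformly on $\mathcal P$.
- **(A2)** The model $\mathcal M$ consists of interior populations. For some $A>0$ and $\gamma\in(0,2)$, and every $\epsilon\in(0,1]$, its densities contain an $\epsilon$-net in $\|\cdot\|$ of size at most $\exp(A\epsilon^{-\gamma})$.
- **(A3)** For some integer $J\ge1$ and some $\delta>0$, $\operatorname{rank}_P(\delta)\le J$ for all $P\in\mathcal M$.

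The family, and hence $M$, $J$ and $\delta$, may vary with $N$. Condition (A2) holds with $\gamma=d/s$ for Sobolev smoothness $s>d/2$. It also holds for additive Lipschitz log densities in every fixed dimension. Define
$$\Lambda=\log(MN),\qquad H=N^{\gamma/(2+\gamma)}+J\log N+\Lambda,\qquad\kappa=\Big(\frac{H\Lambda}{\sqrt N}\Big)^{1/3}+\delta\sqrt\Lambda .$$

**Theorem 1 (One posterior for a whole family).** *Suppose (A1)–(A3) hold. There are constants $c,C>0$, depending only on $B,L,A,\gamma$, such that, if $\kappa\le c$, the prior of Section 2.2 satisfies*
$$\mathcal E_\pi(P,q)\le C\kappa^2\qquad\text{and}\qquad\mathbb E_PW_1\big[\mathcal L_\pi(P,q),\mathcal N\{0,V_q(P)\}\big]\le C\sqrt\kappa$$
*for every $P\in\mathcal M$ and every $q\in\mathcal Q$.*

The guarantee holds at every population, and not only for most draws from the prior. Suppose that $\kappa\to0$ and that the efficiency bounds stay away from zero. By the Berry–Esseen theorem, the Wald interval built from $(m_\pi,S_\pi)$ and the equal-tailed credible interval then have asymptotically exact coverage, uniformly in $(P,q)$.

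**Corollary 1.** *Let (A2) hold and let all estimands be $L$-regular. Theorem 1 applies with $\kappa\to0$ in each of the following cases.*

1. *The family has $o(\sqrt N/\log^2N)$ members.*
2. *It has $N^{O(1)}$ members, and (A3) holds with $J=o(\sqrt N/\log^2N)$ and $\delta=o(1/\sqrt{\log N})$.*
3. *It is a fixed family indexed by a bounded subset of a Euclidean space, and $q\mapsto\beta_q$ is Hölder continuous in the supremum norm on $\mathcal P$.*

Case 3 includes the group treatment effects over rectangles considered by Yan et al. (2026), with bounded outcomes. For these, the required smoothness falls from $3d/2$ to $d/2$.

**Remark 1.** The proof shows that, with probability $1-O(N^{-4})$, the density of the sample is at most $e^{CH}$ times its prior predictive density. In cases 1 and 2, $Me^{CH}=e^{o(\sqrt N)}$. Suppose a network $(\hat\beta,\hat V)$ makes $N(\hat\beta-m_\pi)^2+(\hat V-S_\pi)^2$ at most $e^{-\sqrt N}$ on average over pretraining data and uniform queries. It then inherits efficiency, in probability, at every population and query.

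### 3.2 Necessity of the rank condition

**Theorem 2 (The critical rank).** *Let $P_\star$ be interior. Suppose that a family of $L$-regular estimands contains $\int p^2dP_0$ and $\int pp_\star dP_0$. If some prior satisfies $\sup_q\mathcal E_\pi(P_\star,q)\le\epsilon^2$ with $0<\epsilon\le1$, then*
$$\operatorname{rank}_{P_\star}(C\epsilon^{1/4})\le C\sqrt{\epsilon N},$$
*where $C$ depends only on $B$ and $L$.*

Adding two estimands raises the rank by at most two. Theorems 1 and 2 therefore characterise, up to logarithms, the polynomially large families that one posterior can serve together with any two further regular estimands:

- rank $o(\sqrt N/\log^2N)$ at accuracy $o(1/\sqrt{\log N})$ is sufficient;
- rank $o(\sqrt N)$ at accuracy $o(1)$ is necessary.

For example, $M$ Fourier coefficients have $\operatorname{rank}_P(1/2)\ge3M/4-1$. They cannot be served together with the two estimands of Theorem 2 unless $M=o(\sqrt N)$, however smooth the population is.

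### 3.3 Rates above the critical rank

Theorem 2 leaves open whether a posterior could give up the efficient expansion and still keep the root-$N$ rate. The answer depends on smoothness.

Let $P_0$ be uniform on $[0,1]^d$, and let $(b_k)_{k\ge1}$ be the mean zero trigonometric basis, ordered by frequency. For $s>d/2$ and a fixed $\Xi>0$, define
$$\mathcal M_s=\Big\{P_f:\ f=\sum_k\theta_kb_k,\ \ \sum_kk^{2s/d}\theta_k^2\le\Xi^2,\ \ \|f\|_\infty\le B-1\Big\}.$$
The risk of the best prior for the hardest family of at most $M$ $L$-regular estimands is
$$\mathcal R_N(M)=\sup_{|\mathcal Q|\le M}\ \inf_\pi\ \sup_{P\in\mathcal M_s,\,q\in\mathcal Q}\mathbb E_P|m_\pi(q)-\beta_q(P)|.$$

**Theorem 3 (Minimax rate of posterior means).** *Let $d/2<s<d$ and $L\ge L_0(B,d)$. There are constants $c,C>0$ such that, for all large $N$ and all $M\ge1$,*
$$c\min\bigg\{\sqrt{\frac{\log(2+M/\sqrt N)}N},\,N^{-\frac s{s+d}}\bigg\}\le\mathcal R_N(M)\le C\min\bigg\{\sqrt{\frac{\log(MN)}N},\,N^{-\frac s{s+d}}\bigg\}.$$
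*Moreover, $\mathcal R_N(M)\le CN^{-1/2}$ if $M\le c\sqrt N/\log^2N$.*

The bounds match for $M\le c\sqrt N/\log^2N$ and for $M\ge N^{1/2+\epsilon}$. The root-$N$ rate fails as soon as $M/\sqrt N\to\infty$, although each estimand can be estimated efficiently on its own. Multiplying the hard family with $M=N$ by $\delta$ also shows that the accuracy $\delta=o(1/\sqrt{\log N})$ in Corollary 1 cannot be relaxed in general.

The lower bounds in Theorems 2 and 3 use only that all estimates are averages under one data-dependent probability measure on $\mathcal P$. They therefore also cover data-dependent priors and plug-in estimators.

The final result needs no knowledge of the estimands. Let $\pi_\tau$ be the law of $P_f$ for $f=\sum_k\tau_k\xi_kb_k$, with independent standard normal $\xi_k$, conditioned on $\|f\|_\infty\le B$.

**Theorem 4 (Priors that do not grow).**

1. *Let $\tau_k=\{k\log(k+1)\}^{-1}$. For every $s>d$, every $P\in\mathcal M_s$ and every regular estimand $\beta_q$,*
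$$\mathbb E_PW_2^2\big[\mathcal L_{\pi_\tau}(P,q),\mathcal N\{0,V_q(P)\}\big]\to0.$$
*The left side is also bounded uniformly over $\mathcal M_s$ and all $L$-regular estimands.*
2. *Let $d/2<s\le d$ and $\tau_k=k^{-(s+d)/(2d)}$. Then $\mathbb E_P|m_{\pi_\tau}(q)-\beta_q(P)|\le CN^{-s/(s+d)}$, uniformly over $\mathcal M_s$ and all $L$-regular estimands.*

Since $W_2$ controls means and standard deviations, part 1 makes the pretraining target efficient. Table 1 collects the results.

**Table 1.** What the best prior achieves for the hardest family.

| Number of estimands | Smoothness | Outcome |
|---|---|---|
| $o(\sqrt N/\log^2N)$ | $s>d/2$ | uniformly efficient |
| at least $c\sqrt N$ | $s>d/2$ | not uniformly efficient |
| $M\ge N^{1/2+\epsilon}$ | $d/2<s<d$ | error $\asymp\min\{\sqrt{\log M/N},N^{-s/(s+d)}\}$ |
| unlimited | $s>d$ | uniformly root-$N$, and efficient for each fixed estimand |

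## 4 Discussion

One posterior can serve a large family of estimands under the same smoothness condition as separate one step corrections. Its limit is the number of distinct directions among the influence functions, which is about $\sqrt N$. This limit belongs to the pretraining target, so learning that target more accurately cannot remove it.

Several questions remain. The sufficient and necessary ranks differ by a factor $\log^2N$. The prior in Theorem 1 depends on $N$, and its simulator evaluates EIFs, although the labels and the inference step do not. We have not reduced the exponential pretraining cost that Yan et al. (2026) find at a fixed population. Finally, (2.1) does not cover the quantile effects or the unbounded outcomes that their assumptions allow, and we do not treat models with $\gamma\ge2$.

---

# Supplementary material

## A Related work

**Bernstein–von Mises theorems.** Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) study fixed functionals and identify the bias that a prior can cause. Castillo and Nickl (2014) treat classes of smooth linear functionals simultaneously. Ray and van der Vaart (2020) perturb a prior along one least favourable direction, an idea that Step 3 of our prior extends. Yiu et al. (2025) and Melnychuk et al. (2026) correct the posterior for each estimand, so their answers need not come from one distribution. The closest result is Proposition F.1 of Yan et al. (2026), described in Section 1.

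**Limits of plug-in estimation.** Bickel and Ritov (2003) show that optimal estimation of a function conflicts with root-$N$ plug-in estimation of all its linear functionals. Ritov et al. (2014) develop the consequences for Bayesian methods and discuss priors that attain optimal rates for small sets of parameters. The conflict between estimating many means and estimating their spread, which underlies Theorem 2, goes back to Louis (1984). The expression $\sqrt{\log(2+M/\sqrt N)/N}$ also arises in convex aggregation (Tsybakov, 2003).

**Techniques.** Our walk is a random, data-free analogue of the recursive targeting steps of van der Laan and Gruber (2016). Lemma B.2 is a regularised form of the design argument of Kiefer and Wolfowitz (1960). Integration by parts under the posterior, combined with Stein's method, is the approach to semiparametric normality taken by Rosa (2026). The proof of Theorem 4 uses a logarithmic Sobolev comparison with a Gaussian, as in the finite-dimensional analysis of Katsevich (2023).

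## B Proofs for Section 3.1

Constants $c$ and $C$ may change from line to line. On sets bounded in the supremum norm, $f\mapsto p_f$ is Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\infty$. Subtracting two instances of (2.1) gives
$$|\beta(P'')-\beta(P')-(P''-P')\psi_P|\le L(\|p''-p\|^2+\|p'-p\|^2).\tag{B.1}$$

### B.1 Technical lemmas

**Lemma B.1.** *If $\beta$ is $L$-regular, $P$ is interior and $P'\in\mathcal P$, then $\|\psi_P-\psi_{P'}\|\le C\|p-p'\|$ and $\|\psi_P\|^2\le C\sup_{\mathcal P}|\beta|$.*

*Proof.* Write $\psi_P-\psi_{P'}=g+k$ with $P_0g=0$ and $k$ constant. For a small constant $t\le1/(6L)$, the density $p''=p+tg$ belongs to $\mathcal P$. Expand $\beta(P'')-\beta(P)$ by (B.1), once around $P$ and once around $P'$, and subtract. This gives
$$t\|g\|^2\le3L(t^2\|g\|^2+\|p-p'\|^2),$$
so $\|g\|\le C\|p-p'\|$. The identity $Pg+k=(P'-P)\psi_{P'}$ gives the same bound for $|k|$.

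For the second claim, take $g=\psi_P-P_0\psi_P$. Then (2.1) gives $t\|g\|^2\le2\sup|\beta|+Lt^2\|g\|^2$, and $\psi_P=g-Pg$. ∎

**Lemma B.2 (A bounded spanning system).** *Let $\psi_1,\dots,\psi_M$ be bounded by $L$ and lie within $\delta>0$ of a subspace of dimension at most $J$. Then there are $\phi:\mathcal Z\to\mathbb R^{2J}$ and $a_1,\dots,a_M\in\mathbb R^{2J}$ such that, for all $\lambda$, $z$ and $q$,*
$$\|\lambda^{\mathsf T}\phi\|\le|\lambda|,\qquad|\phi(z)|\le L\sqrt J,\qquad|a_q|^2\le L^2+4,\qquad\|\psi_q-a_q^{\mathsf T}\phi\|\le2\delta .$$

*Proof.* For a probability vector $\mu$, let $S=J\sum_q\mu_q\psi_q\otimes\psi_q$, acting on the span of the $\psi_q$. Choose $\mu$ to maximise $\log\det(\delta^2I+S)$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $S$, with orthonormal eigenfunctions $v_i$.

The approximation hypothesis and the variational principle for eigenvalues give $\sum_{i>J}s_i\le J\delta^2$. Hence at most $2J$ eigenvalues are at least $\delta^2$. The derivative of the objective towards the $q$th vertex of the simplex is nonpositive, so
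$$J\sum_i\frac{\langle\psi_q,v_i\rangle^2}{\delta^2+s_i}\le\sum_i\frac{s_i}{\delta^2+s_i}\le2J.$$

For $s_i\ge\delta^2$, set $\phi_i=(s_i\wedge1)^{1/2}v_i$ and $a_{q,i}=(s_i\wedge1)^{-1/2}\langle\psi_q,v_i\rangle$. Pad both vectors with zeros. The first bound is immediate, and the last two follow from the display. The second holds after modification on a null set, because $\sum_is_iv_i^2=J\sum_q\mu_q\psi_q^2\le JL^2$ almost everywhere. ∎

### B.2 Proof of Theorem 1

We work with the $M$ queries in (A1) and treat the others at the end.

**Specification of the prior.** Put
$$h=\frac{\Lambda}{\kappa\sqrt N},\qquad\sigma^2=\frac{\Lambda}{\kappa^2N},\qquad\ell_*=\Big\lceil\frac{C_*H}\Lambda\Big\rceil .$$
The constant $C_*\ge1$ is fixed in Step 1 below, and the bound $c$ on $\kappa$ is chosen last. Since $H\Lambda\le\kappa^3\sqrt N$ and $J\vee\Lambda\le H$, we have $\kappa\ge N^{-1/6}$, $N^{-1/2}\le\sigma\le1$ and
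$$h(\ell_*+1)\le\frac{C\kappa^2}\Lambda,\qquad\sigma^2H\le\frac\kappa{\sqrt N},\qquad\sigma\sqrt{JH}+h\sqrt J\le2\kappa^2.\tag{B.2}$$

By (A2), there is a $\sqrt{H/N}$-net $\mathcal C\subset\mathcal M$ with $\log|\mathcal C|\le AH$. For $\nu\in\mathcal C$, apply Lemma B.2 to the functions $\psi_{\nu,q}$ to obtain $\phi_\nu$ and $a_{\nu,q}$.

A *path* $w$ is a centre $\nu$ followed by $\ell(w)\le\ell_*+1$ labels $(q,\pm)$. A path without labels has $f_w=\log p_\nu$. Appending $(q,\pm)$ replaces $f_w$ by $f_w\pm h\psi_{P_w,q}$, where $P_w=P_{f_w}$ has density $p_w$. By induction and (B.2),
$$\|f_w-\log p_\nu\|_\infty\le C\kappa^2/\Lambda.\tag{B.3}$$
Thus $P_w\in\mathcal P$, and the recursion is well defined.

Define a finite measure $\tilde\pi$ on pairs $(w,\lambda)$ by giving $w$ the weight $|\mathcal C|^{-1}e^{-2\Lambda\ell(w)}$ and drawing $\lambda\sim\mathcal N(0,\sigma^2I_{2J})$. Set
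$$f=f_w+\lambda^{\mathsf T}\phi_\nu,\qquad\mathcal G=\{(w,\lambda):\ell(w)\le\ell_*,\ |\lambda|^2\le8C_*\sigma^2H\}.$$
As $2M\le e^\Lambda$, the paths of length $\ell$ have total weight at most $e^{-\Lambda\ell}$, so $\tilde\pi$ has mass at most two. Using also $\mathbb E\exp(\chi^2_{2J}/4)=2^J$, we obtain $\tilde\pi(\mathcal G^c)\le3e^{-C_*H}$.

On $\mathcal G$, Lemma B.2 and (B.2) give $\|f-f_w\|_\infty\le C\kappa^2$, so $P_f\in\mathcal P$. They also give $\|p_f-p_w\|^2\le C\sigma^2H$. The prior $\pi$ is the law of $P_f$ under $\tilde\pi(\cdot\mid\mathcal G)$.

Fix $P_\star\in\mathcal M$ and a query $q$. Write $\psi_\star=\psi_{P_\star,q}$, $\psi_w=\psi_{P_w,q}$ and $V=V_q(P_\star)$. Let $R(f)=\prod_ip_f(Z_i)/p_\star(Z_i)$, and let $\Pi$ be the probability measure proportional to $R\,d\tilde\pi$. The posterior under $\pi$ corresponds to $\Pi(\cdot\mid\mathcal G)$.

**Step 1: Localisation.** Since $e^{-H}\le1/N$, each of the following statements fails with probability at most $CN^{-4}$.

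(a) *$\int_{\mathcal G}R\,d\tilde\pi\ge e^{-C_1H}$, where $C_1$ does not depend on $C_*$.* For the centre $\nu$ nearest to $P_\star$,
$$\mathbb E\{R(\log p_\nu)^{-1}\}=\{1+\chi^2(P_\star\|\nu)\}^N\le e^{CH}.$$
Markov's inequality gives $R(\log p_\nu)\ge e^{-(C+4)H}$. Take the empty path at $\nu$ and the box $\max_i|\lambda_i|\le N^{-2}$. This set lies in $\mathcal G$, and the box has Gaussian mass at least $(cN^{-2})^{2J}$. On it, $\log R(f)$ differs from $\log R(\log p_\nu)$ by at most $C$.

(b) *With $C_*=C_1+12$, $\int_{\mathcal G^c}R\,d\tilde\pi\le e^{-(C_1+8)H}$.* The integral has mean $\tilde\pi(\mathcal G^c)$, so Markov's inequality applies.

(c) *$\log R(f)\le CH-cN\|p_f-p_\star\|^2$ throughout $\mathcal G$.* There are at most $e^{CH}$ paths, and $\lambda$ ranges over a bounded subset of $\mathbb R^{2J}$. The functions $f$ arising from $\mathcal G$ therefore contain a $1/N$-net in the supremum norm of size at most $e^{CH}$. At each net point, the Hellinger affinity gives $\mathbb E\sqrt{R(f)}\le\exp(-cN\|p_f-p_\star\|^2)$. Apply Markov's inequality to the sum of $\sqrt{R(f)}\exp(cN\|p_f-p_\star\|^2)$ over the net. Passing from the net to all of $\mathcal G$ changes each side of the claim by at most $C$.

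(d) *For all paths, $|(\mathbb P_N-P_\star)(\psi_w-\psi_\star)|\le C(\|p_w-p_\star\|\sqrt{H/N}+H/N)$.* This follows from Lemma B.1, Bernstein's inequality and a union bound.

From now on, assume (a)–(d). For a large constant $C_2$, the set
$$\mathcal G_\star=\mathcal G\cap\{\|p_f-p_\star\|^2\le C_2H/N\}$$
satisfies $\Pi(\mathcal G_\star^c)\le2N^{-8}$. On $\mathcal G_\star$,
$$\|p_f-p_w\|^2+\|p_w-p_\star\|^2+|(\mathbb P_N-P_\star)(\psi_w-\psi_\star)|\le C\sigma^2H\le C\kappa/\sqrt N.\tag{B.4}$$

**Step 2: Exchanging tilt for a step.** Let $a=a_{\nu,q}$, $v=a^{\mathsf T}\phi_\nu$ and $\rho=\psi_w-v$. The two lemmas, (B.2) and (B.3) give
$$\|\rho\|\le2\delta+C\kappa^2/\Lambda\le C\kappa/\sqrt\Lambda,\qquad h\|\rho\|_\infty\le Ch\sqrt J\le1.\tag{B.5}$$
Define
$$X=\sqrt N(P_f-\mathbb P_N)v+\frac{a^{\mathsf T}\lambda}{\sigma^2\sqrt N},\qquad Y=\sqrt N(P_f-\mathbb P_N)\rho-\frac{a^{\mathsf T}\lambda}{\sigma^2\sqrt N},$$
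so that $X+Y=\sqrt N(P_f-\mathbb P_N)\psi_w$. We show that $Y$ is negligible.

For each sign, consider the map on $\mathcal G$ that appends $(q,\pm)$ to $w$ and replaces $\lambda$ by $\lambda\mp ha$. It keeps the centre, and hence $a$, unchanged. It is therefore injective and preserves the product of counting and Lebesgue measure. It replaces $f$ by $f\pm h\rho$, and changes the log density of $\Pi$ by
$$-2\Lambda\pm Nh\,\mathbb P_N\rho-N\log P_fe^{\pm h\rho}\pm\frac{h\,a^{\mathsf T}\lambda}{\sigma^2}-\frac{h^2|a|^2}{2\sigma^2}.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, this is at least
$$\mp h\sqrt N\,Y-2\Lambda-CNh^2\|\rho\|^2-Ch^2/\sigma^2\ \ge\ \mp h\sqrt N\,Y-C\Lambda .$$
The image of the map has $\Pi$-mass at most one. Adding the resulting inequalities for the two signs gives
$$\Pi\big[e^{h\sqrt N|Y|}1_{\mathcal G}\big]\le2e^{C\Lambda}.\tag{B.6}$$
As $h\sqrt N=\Lambda/\kappa$, it follows that $\Pi(\mathcal G\cap\{|Y|>t\kappa\})\le2e^{-\Lambda(t-C)}$. Integrating over $t$ yields $\Pi[Y^21_{\mathcal G}]\le C\kappa^2$.

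**Step 3: Normality of $X$.** Fix $w$ and differentiate with respect to $\lambda$ in the direction $a$. The log density of $\Pi$ has derivative $-\sqrt NX$. The function $X$ has derivative $\sqrt NU$, where
$$U=\operatorname{Var}_{P_f}(v)+\frac{|a|^2}{N\sigma^2}.$$
The density has Gaussian tails in $\lambda$. Integrating by parts and summing over $w$ therefore gives
$$\Pi[Xg(X)]=\Pi[Ug'(X)]\tag{B.7}$$
for every continuously differentiable $g$ whose derivative has polynomial growth.

On $\mathcal G_\star$, Lemma B.1, (B.4) and (B.5) give $\|v-\psi_\star\|+\|p_f-p_\star\|\le C\kappa$. Since $\psi_\star$ is bounded and $N\sigma^2\ge\kappa^{-2}$, we have $|U-V|\le C\kappa$ there. Everywhere, $U\le CJ\le CN$. Hence $\Pi|U-V|\le C\kappa$. Taking $g(x)=1$, $x$ and $x^3$ in (B.7) gives
$$\Pi X=0,\qquad|\Pi X^2-V|\le C\kappa,\qquad\Pi X^4\le CN.\tag{B.8}$$

For $V>0$ and a 1-Lipschitz $F$, the equation $Vg'(x)-xg(x)=F(x)-\int F\,d\mathcal N(0,V)$ has a continuously differentiable solution with $\|g'\|_\infty\le V^{-1/2}$ (Chen et al., 2011, Lemma 2.4). By (B.7), the law of $X$ is thus within $C\kappa/\sqrt V$ of $\mathcal N(0,V)$ in $W_1$. If $V<\kappa$, both laws have second moment at most $C\kappa$. In all cases the distance is at most $C\sqrt\kappa$.

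**Step 4: Conclusion.** Let $T=\sqrt N\{\beta_q(P_f)-\beta_q(P_\star)-\mathbb P_N\psi_\star\}$ on $\mathcal G$, and $T=0$ elsewhere. Then $|T|\le C\sqrt N$. We have
$$(P_f-P_\star)\psi_w-\mathbb P_N\psi_\star=(P_f-\mathbb P_N)\psi_w+(\mathbb P_N-P_\star)(\psi_w-\psi_\star).$$
Expanding around $P_w$ by (B.1) and using (B.4) gives $|T-X-Y|\le C\kappa$ on $\mathcal G_\star$. On $\mathcal G_\star^c$, we use the bound on $T$, the fourth moment in (B.8) and the Cauchy–Schwarz inequality. Together with Step 2, this yields $\Pi(T-X)^2\le C\kappa^2$.

Conditioning on $\mathcal G$ changes the first two moments of $T$, and its law in $W_1$, by at most $CN^{-7}$. So, under (a)–(d), the posterior mean of $T$ is $O(\kappa)$, its variance is $V+O(\kappa)$, and its law is within $C\sqrt\kappa$ of $\mathcal N(0,V)$. When (a)–(d) fail, these three errors are at most $CN$, and this has probability at most $CN^{-4}$. Both claims follow for the $M$ queries.

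Any other estimand is within $1/N$ of one of these. Lemma B.1, applied to their difference, shows that their EIFs at $P_\star$ differ by at most $CN^{-1/2}$ in norm. Thus $\sqrt V$ changes by $O(N^{-1/2})$. The variable $T$ changes by at most $2N^{-1/2}$ plus a function of the data alone with mean square $O(1/N)$. These errors are absorbed in $\kappa$. ∎

### B.3 Proof of Corollary 1

Since $\gamma/(2+\gamma)<1/2$, case 2 follows from the definition of $\kappa$. Case 1 is case 2 with $J=M$ and $\delta=1/N$. In case 3, (A1) holds with $M=N^{O(1)}$. By Lemma B.1, $q\mapsto\psi_{P,q}$ is Hölder continuous uniformly in $P\in\mathcal M$, so $\operatorname{rank}_P(\delta)\le C\delta^{-C}$. Take $\delta=N^{-c}$ with $c$ small. ∎

## C Proofs for Sections 3.2 and 3.3

In this section, $\bar P$ is the posterior mean of the population, with density $\bar p$.

### C.1 Proof of Theorem 2

Let $\Gamma$ be the posterior mean of $\|p-p_\star\|^2$. This functional equals $\int p^2dP_0-2\int pp_\star dP_0$ plus a constant, and both its value and its EIF vanish at $P_\star$. The hypothesis therefore gives $(\mathbb E\Gamma^2)^{1/2}\le3\epsilon/\sqrt N$.

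We work in the space of mean zero functions in $L_2(P_\star)$, whose norm $\|\cdot\|_\star$ is equivalent to $\|\cdot\|$. Let $u=\sqrt N(\bar p-p_\star)/p_\star$ and $\mathbb G_Ng=\sqrt N\,\mathbb P_Ng$. Jensen's inequality and the posterior average of (2.1) give
$$\mathbb E\|u\|_\star^2\le CN\,\mathbb E\Gamma\le C\epsilon\sqrt N,\qquad\mathbb E\{\langle u,\psi_{P_\star,q}\rangle_\star-\mathbb G_N\psi_{P_\star,q}\}^2\le C\epsilon^2 .$$

Define a linear operator $\mathsf A$ by $\langle\mathsf A\psi,g\rangle_\star=\mathbb E\{\langle u,\psi\rangle_\star\mathbb G_Ng\}$. The map $g\mapsto\mathbb G_Ng$ is an isometry into the square integrable random variables. Hence $\|\mathsf A\psi\|_\star^2\le\mathbb E\langle u,\psi\rangle_\star^2$, and
$$\|\mathsf A\|_{\rm HS}^2\le C\epsilon\sqrt N,\qquad\|\mathsf A\psi_{P_\star,q}-\psi_{P_\star,q}\|_\star\le C\epsilon .$$
At most $C\sqrt{\epsilon N}$ singular values of $\mathsf A$ exceed $\epsilon^{1/4}$. Every $\psi_{P_\star,q}$ lies within $C\epsilon+L\epsilon^{1/4}$ of the span of the corresponding left singular vectors. ∎

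### C.2 Proof of Theorem 3

**Upper bounds.** The bound for $M\le c\sqrt N/\log^2N$ is Theorem 1 with $J=M$ and $\delta=1/N$. The bound $N^{-s/(s+d)}$ is part 2 of Theorem 4.

It remains to prove the bound $\sqrt{\Lambda/N}$. Regular estimands have bounded oscillation, so we may assume $\Lambda\le cN$. Repeat Section B.2 without the Gaussian tilt, taking
$$f=f_w,\qquad v=0,\qquad h=\sqrt{\Lambda/N},\qquad H=N^{\gamma/(2+\gamma)}+\Lambda,\qquad\gamma=d/s.$$
Paths stay in $\mathcal P$, because $h(\ell_*+1)\le CH/\sqrt{N\Lambda}$ is small. Step 1 holds with the bound $CH/N$ in (B.4).

In Step 2, now $X=0$, $\rho=\psi_w$ and $Y=\sqrt N(P_f-\mathbb P_N)\psi_w$. We still have $h\|\rho\|_\infty\le1$ and $Nh^2\|\rho\|^2\le C\Lambda$. Thus (B.6) holds and gives $\Pi[Y^21_{\mathcal G}]\le C\Lambda$. As in Step 4, $|T|\le|Y|+CH/\sqrt N\le|Y|+C\sqrt\Lambda$ on $\mathcal G_\star$, which proves the bound.

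**Lower bound.** Le Cam's two-point argument for $P\mapsto Pb_1$ gives $\mathcal R_N(M)\ge cN^{-1/2}$. We may therefore assume that $M/\sqrt N$ exceeds a large constant. For a small constant $c_1$, put
$$t=\min\Big\{\tfrac16\log(M/\sqrt N),\ c_1N^{\frac{d-s}{d+s}}\Big\}\ge1,\qquad\Delta=\sqrt{t/N}.$$

*The hard family.* Divide $[0,1]^d$ into $K$ equal cubes, with $N\Delta\le K\le2^dN\Delta$. Fix a smooth $\varphi$, compactly supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$. Let $\varphi_k$ be its copy on the $k$th cube, with unchanged height, so that the functions $\sqrt K\varphi_k$ are orthonormal. For $x\in\{-1,1\}^K$, set
$$g_x=\sum_kx_k\varphi_k,\qquad p_x=1+\Delta g_x .$$
The derivatives of $\log p_x$ of order $0\le j\le d$ are bounded by $C\Delta K^{j/d}$. By interpolation, its Sobolev norm of order $s$ is at most $C\Delta K^{s/d}$. This is small when $c_1$ is small, so $P_x\in\mathcal M_s$.

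For a class of sets of VC dimension $D$, the expected uniform deviation of $n$ empirical frequencies is at most $C\sqrt{D/n}$ (Vershynin, 2018, Theorem 8.3.23). Hence there is a list $\mathcal X$ of $M-1$ sign vectors such that the fraction of $\mathcal X$ in any half-space is within $C\sqrt{K/M}$ of that half-space's uniform probability. The family consists of $\int p^2$ and the estimands $Pg_x$ for $x\in\mathcal X$. All are $L$-regular when $L\ge L_0(B,d)$.

*Small risk would locate $x$.* Suppose that some prior has risk at most $\eta\Delta$, where $\eta=1/320$. For large $N$, $\Delta\le\eta$. Define $u\in\mathbb R^K$ by $u_k=\sqrt K\,\bar P\varphi_k$.

The estimate of $Pg_x$ is $x^{\mathsf T}u/\sqrt K$. By the inequalities of Jensen and Bessel, the estimate of $\int p^2$ is at least $1+|u|^2$. Under $P_x$, the true values are $\Delta$ and $1+\Delta^2$. Markov's inequality shows that, with probability at least $1/2$,
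$$x^{\mathsf T}u\ge\sqrt K\Delta/2\qquad\text{and}\qquad|u|^2\le8\eta\Delta .$$
Since $K\Delta\ge t$, these inequalities imply the event
$$F=\big\{u\ne0,\ \ x^{\mathsf T}u\ge\sqrt{10t}\,|u|\big\}.$$

*The data cannot locate $x$.* Draw $x$ uniformly from $\mathcal X$. If the data instead come from $P_0$, independently of $x$, then Hoeffding's inequality and the choice of $\mathcal X$ bound the probability of $F$ by
$$\alpha=e^{-5t}+C\sqrt{K/M}.$$
The Kullback–Leibler divergence of the first joint law of $x$ and the data from the second is at most $N\Delta^2=t$. Data processing gives $t\ge\frac12\log(1/\alpha)-\log2$, that is, $\alpha\ge e^{-2t}/4$.

Since $e^{-5t}<e^{-2t}/8$, it follows that $M\le CKe^{4t}\le C\sqrt Ne^{5t}$. Thus $M/\sqrt N\le C(M/\sqrt N)^{5/6}$, which is false when $M/\sqrt N$ is large. Hence $\mathcal R_N(M)\ge\eta\Delta$. ∎

### C.3 Proof of Theorem 4

Fix $P_\star=P_{f_\star}\in\mathcal M_s$, with coefficients $\theta_{\star k}$, and an $L$-regular $\beta$ with EIF $\psi$ and variance $V$ at $P_\star$. Let $K$ be the number of indices with $N\tau_k^2\ge1$. For both priors and large $N$, we have $K\le N$ and $\sum_k\min(1,N\tau_k^2)\le CK$. Put
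$$\varepsilon^2=\sum_k\theta_{\star k}^2\min\{1,(N\tau_k^2)^{-2}\},\qquad\omega^2=\sum_k\langle\psi,b_k\rangle^2\min\{1,(N\tau_k^2)^{-1}\}.$$
We prove that, for large $N$,
$$\mathbb EW_2^2\big[\mathcal L_{\pi_\tau},\mathcal N(0,V)\big]\le C(K^2/N+N\varepsilon^2+\omega^2).\tag{C.1}$$

It suffices to prove (C.1) for the prior truncated after $n\ge K$ terms, with $C$ independent of $n$. Indeed, the Gaussian series converges uniformly almost surely. The distribution function of its supremum norm is positive and log-concave on $(0,\infty)$, and so has no jump at $B$. By dominated convergence, the posterior laws of the bounded functional $\beta$ then converge in $W_2$ as $n\to\infty$.

**Step 1: A Gaussian approximation.** Let $b=(b_1,\dots,b_n)^{\mathsf T}$, $\Theta=\{\theta:\|\theta^{\mathsf T}b\|_\infty\le B\}$ and $D=\operatorname{diag}(\tau_k^{-2})$. Let $\theta^\circ$ keep the first $K$ true coefficients and be zero afterwards. Define
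$$\Sigma=\{N\operatorname{Cov}_{P_\star}(b)+D\}^{-1},\qquad\mathsf G=\mathcal N\{\theta^\circ+N\Sigma(\mathbb P_N-P_\star)b,\ \Sigma\},\qquad g=(\theta-\theta^\circ)^{\mathsf T}b .$$
The density bounds give $\operatorname{Cov}_P(b)\succeq cI$ on $\mathcal P$, so $\Sigma\preceq C\operatorname{diag}\{\min(N^{-1},\tau_k^2)\}$.

Draw the data and then $\theta\sim\mathsf G$. For $x\in\mathbb R^n$, the variable $x^{\mathsf T}(\theta-\theta^\circ)$ is the sum of $(\mathbb P_N-P_\star)(Nx^{\mathsf T}\Sigma b)$ and a centred normal variable with variance $x^{\mathsf T}\Sigma x$. The function $Nx^{\mathsf T}\Sigma b$ has variance at most $Nx^{\mathsf T}\Sigma x$ and supremum norm at most $C(NKx^{\mathsf T}\Sigma x)^{1/2}$. By Bernstein's inequality,
$$\mathbb E|x^{\mathsf T}(\theta-\theta^\circ)|^r\le C_r(x^{\mathsf T}\Sigma x)^{r/2}\qquad\text{for every }r\ge2.$$

For $x=b(z)$, we have $x^{\mathsf T}\Sigma x\le CK/N$. Choose $\alpha\in(0,1)$ with $\sum_k\tau_k^2k^{\alpha/d}<\infty$. For $x=b(z)-b(z')$,
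$$x^{\mathsf T}\Sigma x\le C\min(K/N,|z-z'|^\alpha)\le C(K/N)^{1/2}|z-z'|^{\alpha/2}.$$
Fix $r>\max(8,4d/\alpha)$. The moment form of Kolmogorov's continuity criterion gives $\mathbb E\|g\|_\infty^r\le C(K/N)^{r/4}$. Therefore
$$\mathbb E\|g^2\|^2+\mathbb E\|g\|_\infty^r\le C(K/N)^2.\tag{C.2}$$

For large $N$, $\|f_\star-\theta^{\circ\mathsf T}b\|_\infty\le CK^{1/2-s/d}\le1/2$, so $\theta\notin\Theta$ forces $\|g\|_\infty>1/2$. Couple $\mathsf G$ with $\mathsf G_\Theta=\mathsf G(\cdot\mid\Theta)$ by redrawing only when $\theta\notin\Theta$. Since $g$ is bounded on $\Theta$, (C.2) has two consequences. The bound on $\mathbb E\|g^2\|^2$ also holds under $\mathsf G_\Theta$, and the coupled draws have mean squared distance at most $C(K/N)^2$.

**Step 2: Comparison with the posterior.** Suppose that $\mu\propto e^{-\Phi}$ on a convex body, with $\nabla^2\Phi\succeq\varrho I$, and that $d\mu'/d\mu$ is smooth and positive. The logarithmic Sobolev and transportation inequalities (Bobkov and Ledoux, 2000) give
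$$W_2^2(\mu',\mu)\le\varrho^{-2}\int|\nabla\log(d\mu'/d\mu)|^2\,d\mu'.$$
Apply this with $\mu$ the posterior of $\theta$, $\varrho=cN$ and $\mu'=\mathsf G_\Theta$. Writing $p_\theta=p_{\theta^{\mathsf T}b}$, direct differentiation gives
$$\nabla\log(d\mu'/d\mu)=N\,P_0(b\,\zeta)+D\theta^\circ,\qquad\zeta=p_\theta-p_\star-p_\star(g-P_\star g).$$

Note that $\varepsilon^2=\|f_\star-\theta^{\circ\mathsf T}b\|^2+|D\theta^\circ|^2/N^2$. On $\Theta$, replacing $p_\theta$ by $p_{f_\star+g}$ costs at most $C\varepsilon$ in norm, and Taylor's theorem then gives $\|\zeta\|\le C(\|g^2\|+\varepsilon)$. By Bessel's inequality and Step 1,
$$\mathbb EW_2^2(\mathsf G_\Theta,\mu)\le C\{(K/N)^2+\varepsilon^2\}.$$

**Step 3: The estimand.** By (2.1), $\theta\mapsto\beta(P_\theta)$ is Lipschitz on $\Theta$, and there
$$|\beta(P_\theta)-\beta(P_\star)-P_\star(\psi g)|\le C(\|g^2\|+\varepsilon).$$
Steps 1 and 2 therefore let us replace the posterior law of $\beta-\beta(P_\star)$ by the law of $P_\star(\psi g)$ under $\mathsf G$. The expected squared $W_2$ cost is at most $C\{(K/N)^2+\varepsilon^2\}$.

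With $x=P_\star(\psi b)$ and $\psi^\circ=Nx^{\mathsf T}\Sigma b$, the latter law is $\mathcal N\{(\mathbb P_N-P_\star)\psi^\circ,x^{\mathsf T}\Sigma x\}$. Moreover,
$$V-Nx^{\mathsf T}\Sigma x=\min_y\big\{\operatorname{Var}_{P_\star}(\psi-y^{\mathsf T}b)+y^{\mathsf T}Dy/N\big\}\le C\omega^2 .$$
The minimum is attained at $y=N\Sigma x$, and the bound follows by taking $y$ to keep the first $K$ coefficients of $\psi$. Hence both $\operatorname{Var}_{P_\star}(\psi-\psi^\circ)$ and $\{\sqrt V-(Nx^{\mathsf T}\Sigma x)^{1/2}\}^2$ are at most $C\omega^2$. This proves (C.1).

**Step 4: The two priors.** Always $\omega^2\le L^2$, and $\omega\to0$ for fixed $\psi$ by dominated convergence.

In part 1, $K\asymp\sqrt N/\log N$. For $0<\eta<\min(1,s/d-1)$,
$$N\varepsilon^2\le N^{-\eta}\sum_k\theta_{\star k}^2\tau_k^{-2-2\eta}\le CN^{-\eta}.$$
In part 2, $K\asymp N^{d/(s+d)}$ and $\varepsilon\le CK^{-s/d}$, so $K/N+\varepsilon+N^{-1/2}\le CN^{-s/(s+d)}$. Both parts now follow from (C.1). ∎
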